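\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathbb R}
\newcommand{\Jsoc}{\mathcal J^{(N)}_{soc}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{A Short Proof of Asymptotic Social Optimality for Linear Forward-Backward Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a team of $N$ agents of finitely many types, with independent initial states and noises. The agents follow linear forward-backward stochastic differential equations (FBSDEs) coupled through the forward state-average. Their costs are quadratic, with nonnegative state weights and uniformly positive control weights. Wang, Wang and Xiong constructed a decentralized strategy for this model and bounded its loss per agent by $O(N^{-1/2}+\epsilon_N)$, where $\epsilon_N$ is the error in the proportions of the types. We give a short proof of their theorem, based on a single application of It\^o's formula to a single agent. For the same strategy it yields the bound $O(N^{-1}+\epsilon_N^2)$, which cannot be improved in general. The same identity shows that the consistency condition system is uniquely solvable, with no assumption on a Riccati equation.
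\end{abstract}

\noindent\textbf{Key words:} Social optima, forward-backward stochastic differential equation, decentralized strategy, duality, convergence rate.

\medskip
\noindent\textbf{AMS subject classification:} 49N80, 60H10, 93E20

\section{Introduction}

We begin with notation and with the background of the question. We then state the \emph{forward-backward linear quadratic (LQ) mean field (MF) social optima problem} and outline the proof.

\subsection{Notation}

Fix $T>0$. A complete probability space carries scalar Brownian motions $W_1,\dots,W_N$ and initial states $\xi_1,\dots,\xi_N$, all mutually independent. The augmented filtration generated by $(\xi_i,W_i)$ is $\FF^i=\{\mathcal F^i_t\}$, and the one generated by all these pairs is $\FF=\{\mathcal F_t\}$. Put $W=(W_1,\dots,W_N)^\top$.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $|x|_Q^2=\langle Qx,x\rangle$. For a filtration $\mathbb G$, let $L^2_{\mathbb G}(0,T;\RR^d)$ be the Hilbert space of square-integrable $\mathbb G$-progressive processes, with
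\[
\ip{f}{f'}=\E\int_0^T\langle f(t),f'(t)\rangle\,dt,\qquad \|f\|^2=\ip ff .
\]
The average of $N$ processes $f_i$ is $f^{(N)}=\frac1N\sum_{i=1}^Nf_i$. Constants $C$ depend only on the data of the model, and never on $N$, on the agent, or on a control.

\subsection{Motivation}

In a social optima problem, many weakly coupled agents minimize the sum of their costs. An exact minimizer generally uses the information of the whole population. One therefore asks how much is lost when each agent uses only its own.

For forward dynamics, Huang, Caines and Malham\'e \cite{HCM} answered this question by the person-by-person method; see also \cite{FHH,QHX}. Wang, Zhang and Zhang \cite{WZZ} decoupled the centralized optimality system by Riccati equations and obtained a loss of $O(N^{-1/2})$ per agent. The order $1/N$ was reached for forward LQ models by Arabneydi and Mahajan \cite{AM} and, with controlled diffusion, by Huang and Yang \cite{HY}, who rescale a large Riccati equation. For convex forward problems beyond the LQ case see \cite{JL,SAB}, and for teams with backward dynamics see \cite{SS}. S\o jmark and Zhang \cite{SZ} prove a maximum principle for MF control of heterogeneous FBSDEs.

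Recursive utilities and nonlinear expectations lead to agents that have both a forward and a backward state. Wang, Wang and Xiong \cite{WWX} treated the LQ team of this kind. Their main result, \cite[Theorem 4.1]{WWX}, bounds the loss per agent by $O(N^{-1/2}+\epsilon_N)$. They perturb one agent and follow the effect on all the others. This produces further adjoint equations and nine remainder terms, which are estimated through six lemmas and combined with an operator representation of the cost. Their consistency condition system is solved under the hypothesis that a nonsymmetric Riccati equation has a suitable solution. We know of no other proof of their theorem.

The proof below compares an arbitrary centralized strategy directly with the independent limiting trajectories, using the adjoint processes of the limit. This idea is due to Carmona and Delarue \cite{CD}, who applied it to homogeneous forward McKean--Vlasov control; theirs is the closest earlier argument. We also borrow the forward-backward adjoint equations of Peng \cite{Peng}, the use of a deterministic price for the aggregate (see S\'eguret et al.\ \cite{SAB}), and the familiar device of solving an optimality system by minimizing a convex functional (see Yong \cite{Yong}).

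What we add is an exact formula for the social cost of the present model, \eqref{rep} below. Apart from a constant and a nonnegative quadratic term, it has just one term, and that term is the product of two deviations of averages from their limits. No Riccati equation, $N$-agent adjoint system or a priori bound on the competing strategy is needed, and the martingale parts of the backward states are never estimated.

\subsection{Problem formulation}

Agent $\mathcal A_i$ has a type $\theta_i\in\{1,\dots,\kappa\}$, a control $u_i$ in $\RR^d$, and states $X_i$ in $\RR^n$ and $Y_i$ in $\RR^m$ given by
\begin{equation}\label{real}
\left\{\begin{aligned}
dX_i&=\big[A_{\theta_i}X_i+Bu_i+FX^{(N)}\big]dt+\big[Du_i+\sigma_i\big]dW_i,\\
dY_i&=-\big[H_{\theta_i}Y_i+Ku_i+LX_i+MX^{(N)}\big]dt+Z_{i\cdot}\,dW,\\
X_i(0)&=\xi_i,\qquad Y_i(T)=\Phi X_i(T)+\eta_i .
\end{aligned}\right.
\end{equation}
The individual and social costs of $u=(u_1,\dots,u_N)$ are
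\[
\mathcal J_i(u)=\frac12\E\bigg\{\int_0^T\Big[|X_i-SX^{(N)}|_Q^2+|u_i|^2_{R_{\theta_i}}\Big]dt+|Y_i(0)|_\Gamma^2\bigg\},
\qquad \Jsoc(u)=\sum_{i=1}^N\mathcal J_i(u).
\]
Let $\mathcal I_k=\{i\le N:\theta_i=k\}$ and $\pi_k^{(N)}=|\mathcal I_k|/N$. We work under the assumptions of \cite{WWX}, read as explained in Remark \ref{conv}.
\begin{description}
\item[(A1)] $\pi_k^{(N)}\to\pi_k>0$ for every $k$. We put $\epsilon_N=\max_k|\pi^{(N)}_k-\pi_k|$.
\item[(A2)] $\xi_i$ and $\eta_i$ are bounded, and $\eta_i$ is $\mathcal F_T^i$-measurable. The law of $\xi_i$ and the law of $\eta_i$ depend only on $\theta_i$.
\item[(A3)] $A_k,B,F,D,H_k,K,L,M$ and $\sigma_i=\sigma^{(\theta_i)}$ are bounded measurable deterministic functions of time, of compatible dimensions. The matrix $\Phi$ is constant.
\item[(A4)] $Q,S,R_k$ are bounded measurable deterministic functions of time, and $\Gamma$ is constant. The matrices $Q,R_k,\Gamma$ are symmetric, with $Q\ge0$, $\Gamma\ge0$ and $R_k\ge rI$ for some $r>0$.
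\end{description}
The centralized and decentralized strategy sets are $\mathcal U^c_i=L^2_{\FF}(0,T;\RR^d)$ and $\mathcal U_i^d=L^2_{\FF^i}(0,T;\RR^d)$. Put $\mathcal U^c=\prod_i\mathcal U_i^c$. For $u\in\mathcal U^c$, system \eqref{real} is a linear SDE followed by linear BSDEs, so it has a unique solution.

\medskip
\noindent\textbf{Problem 1.} Minimize $\Jsoc$ over $\mathcal U^c$.

\begin{definition}
Let $\varepsilon=\varepsilon(N)\to0$. We call $\widetilde u\in\prod_i\mathcal U_i^d$ an \emph{$\varepsilon$-social decentralized optimal strategy} if
\[
\frac1N\Big(\Jsoc(\widetilde u)-\inf_{u\in\mathcal U^c}\Jsoc(u)\Big)\le\varepsilon .
\]
\end{definition}

\begin{remark}\label{conv}
We have made explicit two conventions of \cite{WWX}. The initial states are independent, as is used in the proof of \cite[Lemma 4.2]{WWX}; deterministic initial states are a special case. Also, there is one function $\sigma^{(k)}$ for each type, as in the system \cite[(2.1)]{WWX} that defines the strategy. Remark \ref{sigma} treats functions $\sigma_i$ that vary within a type.
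\end{remark}

Besides elementary stochastic calculus and the well-posedness of linear SDEs and BSDEs with bounded coefficients and square-integrable data \cite{YZ}, we use only the Riesz representation theorem, in the following form.
\begin{description}
\item[(R)] A continuous quadratic functional on a Hilbert space, whose second-order part is at least $c\|\cdot\|^2$ for some $c>0$, has exactly one critical point. That point is its minimizer.
\end{description}

Problem 1 is treated in three steps.
\begin{itemize}
\item Section 2 proves an identity for one agent and uses it to solve the consistency condition system.
\item Section 3 defines the decentralized strategy, which is the one of \cite{WWX}.
\item Section 4 averages the identity over the agents and derives the main result, Theorem \ref{main}.
\end{itemize}
Section 5 contains closing comments.

\section{Consistency condition system}

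We first look at one agent and regard the state-average as an input $z$. An \emph{agent of type $k$} is described by a scalar Brownian motion $w$, a bounded vector $\xi$ independent of $w$, and a bounded $\sigma(\xi,w)$-measurable vector $\eta$. Its \emph{own filtration} is the augmented one generated by $(\xi,w)$. For a square-integrable progressive control $v$ and input $z$, let
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=[A_kx+Bv+Fz]dt+[Dv+\sigma^{(k)}]dw,& x(0)&=\xi,\\
dy&=-[H_ky+Kv+Lx+Mz]dt+d\mu,& y(T)&=\Phi x(T)+\eta,
\end{aligned}\right.
\end{equation}
where the continuous square-integrable martingale $\mu$, with $\mu(0)=0$, is part of the solution. Define
\[
j(v,z)=\frac12\E\bigg\{\int_0^T\Big[|x-Sz|_Q^2+|v|_{R_k}^2\Big]dt+|y(0)|^2_\Gamma\bigg\},
\]
and let $j^0(v,z)$ be the same cost when $\xi$, $\eta$ and $\sigma^{(k)}$ are set to zero.

For $\mathcal A_i$ we take $(w,\xi,\eta)=(W_i,\xi_i,\eta_i)$, attach the subscript $i$, and also allow \eqref{state} to be posed in $\FF$. There is no ambiguity: $W_i$ is an $\FF$-Brownian motion, so a solution in $\FF^i$ is a solution in $\FF$. In this notation,
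\begin{equation}\label{Jj}
\mathcal J_i(u)=j_i(u_i,X^{(N)}).
\end{equation}
Let $\dot U_k=U_kH_k$ with $U_k(0)=I$, and let $\E_0$ be conditional expectation at time $0$. Variation of constants gives
\begin{equation}\label{y0}
y(0)=\E_0\Big[U_k(T)\big(\Phi x(T)+\eta\big)+\int_0^TU_k\,(Kv+Lx+Mz)\,dt\Big].
\end{equation}

Now suppose that $v$ is progressive in the agent's own filtration and that $z$ is deterministic. Given a deterministic $\lambda\in L^2(0,T;\RR^n)$, solve successively, in that filtration,
\begin{equation}\label{adj}
\left\{\begin{aligned}
dq&=H_k^\top q\,dt,& q(0)&=\Gamma y(0),\\
dp&=-\big[A_k^\top p+L^\top q+Q(x-Sz)+\lambda\big]dt+\overline p\,dw,& p(T)&=\Phi^\top q(T),
\end{aligned}\right.
\end{equation}
and put
\begin{equation}\label{hg}
h=R_kv+B^\top p+D^\top\overline p+K^\top q,\qquad
g=F^\top p+M^\top q-S^\top Q(x-Sz).
\end{equation}
The next lemma says that $h$ and $g$ are the gradients of $j(v,z)+\ip{\lambda}{x}$ in $v$ and in $z$.

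\begin{lemma}\label{key}
Assume \emph{(A3)--(A4)}, and let $v,z,\lambda$ be as above. Let $(v',z')$ be any other control and input, with state $(x',y')$. Here $z'$ may be random, and for $\mathcal A_i$ both $v'$ and $z'$ may be $\FF$-progressive. Write $\delta v=v'-v$, and similarly $\delta z,\delta x,\delta y$. Then
\begin{equation}\label{id}
j(v',z')-j(v,z)=\ip{h}{\delta v}+\ip{g}{\delta z}-\ip{\lambda}{\delta x}+j^0(\delta v,\delta z).
\end{equation}
Moreover,
\begin{gather}
\E|\delta x(t)|^2\le C\,\E\int_0^t\big(|\delta v|^2+|\delta z|^2\big)ds,\label{dx}\\
\frac r2\|\delta v\|^2\le j^0(\delta v,\delta z)\le C\big(\|\delta v\|^2+\|\delta z\|^2\big).\label{j0}
\end{gather}
\end{lemma}

\begin{proof}
The pair $(\delta x,\delta y)$ solves \eqref{state} with control $\delta v$, input $\delta z$, and zero $\xi,\eta,\sigma^{(k)}$. Expanding the squares, we get
\[
j(v',z')-j(v,z)=\ip{Q(x-Sz)}{\delta x-S\delta z}+\ip{R_kv}{\delta v}+\E\langle\Gamma y(0),\delta y(0)\rangle+j^0(\delta v,\delta z).
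\]
Apply It\^o's formula to $\langle p,\delta x\rangle-\langle q,\delta y\rangle$. This process equals $-\langle\Gamma y(0),\delta y(0)\rangle$ at time $0$ and vanishes at time $T$. The drift terms containing $A_k$, $H_k$ and $L$ cancel. Since $q$ has finite variation, the only covariation term is $\langle\overline p,D\delta v\rangle dt$. The stochastic integrals have mean zero, because $p,q,\delta x$ have square-integrable suprema and are integrated against square-integrable martingales. Hence
\[
\E\langle\Gamma y(0),\delta y(0)\rangle=\ip{B^\top p+D^\top\overline p+K^\top q}{\delta v}+\ip{F^\top p+M^\top q}{\delta z}-\ip{Q(x-Sz)+\lambda}{\delta x}.
\]
Substituting this into the previous display gives \eqref{id}.

Estimate \eqref{dx} follows from the It\^o isometry and Gronwall's inequality. The lower bound in \eqref{j0} follows from (A4). The upper bound follows from \eqref{dx} and from \eqref{y0} applied to $\delta y$.
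\end{proof}

For each $k$, fix a representative $(W^{(k)},\xi^{(k)},\eta^{(k)})$, that is, a copy of one of the agents of type $k$, chosen independently of $N$. Its processes and costs carry the superscript $k$. The \emph{consistency condition system} asks for controls $v^1,\dots,v^\kappa$, each progressive in its representative's own filtration, and deterministic $\widehat X,\lambda\in L^2(0,T;\RR^n)$, such that \eqref{state}, \eqref{adj} and \eqref{hg} with $z=\widehat X$ give
\begin{equation}\label{CC}
\widehat X=\sum_{k=1}^\kappa\pi_k\E x^k,\qquad
\lambda=\sum_{k=1}^\kappa\pi_k\E g^k,\qquad
h^k=0\quad(1\le k\le\kappa).
\end{equation}

\begin{proposition}\label{exist}
Under \emph{(A1)--(A4)}, system \eqref{CC} has exactly one solution.
\end{proposition}

\begin{proof}
Fix any $v=(v^1,\dots,v^\kappa)$. Insert the first condition of \eqref{CC} into the equations for the $x^k$ and take expectations. The result is a closed linear ODE for $(\E x^k)_k$ with given initial value. So this condition holds for exactly one $\widehat X=\widehat X[v]$, which is a continuous affine function of $v$. This determines $x^k,y^k,q^k$. In the same way, the second condition turns the equations for $(\E p^k)_k$ into a closed linear ODE with given terminal value. So it holds for exactly one $\lambda=\lambda[v]$. It remains to show that, with these choices, exactly one $v$ makes all $h^k$ vanish.

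Let $\bar J(v)=\sum_k\pi_kj^k(v^k,\widehat X[v])$. Apply \eqref{id} to each representative with
\[
\delta z=\widehat X[v']-\widehat X[v]=\sum_k\pi_k\E\,\delta x^k .
\]
Since $\delta z$ and $\lambda$ are deterministic,
$\sum_k\pi_k\ip{g^k}{\delta z}=\ip{\lambda}{\delta z}=\sum_k\pi_k\ip{\lambda}{\delta x^k}$.
Therefore
\[
\bar J(v')-\bar J(v)=\sum_k\pi_k\ip{h^k}{\delta v^k}+\sum_k\pi_k\,j^{0,k}(\delta v^k,\delta z).
\]
By \eqref{j0} and $\min_k\pi_k>0$, the last sum is a bounded coercive quadratic form in $\delta v$. Thus the gradient of $\bar J$ at $v$ is $(\pi_kh^k)_k$, and by (R) it vanishes at exactly one point.
\end{proof}

\begin{remark}\label{same}
Let us check that \eqref{CC} is the system \cite[(2.1)]{WWX} with its redundant unknowns removed. In that system, $(\alpha_k,\beta_k,\widetilde\alpha_k)$ satisfy the equations of $(x^k,y^k,q^k)$, with input $\widehat X=\sum_l\pi_l\E\alpha_l$ and control $-R_k^{-1}(B^\top\widetilde\beta_k+D^\top\widetilde\gamma_k+K^\top\widetilde\alpha_k)$. The other equations are
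\[
\begin{aligned}
d\widetilde\beta_k&=-\big[A_k^\top\widetilde\beta_k+L^\top\widetilde\alpha_k+Q\alpha_k-\Theta\big]dt+\widetilde\gamma_k\,dW^{(k)},&\widetilde\beta_k(T)&=\Phi^\top\widetilde\alpha_k(T),\\
d\check X_k&=H_k^\top\check X_k\,dt,&\check X_k(0)&=-\Gamma\beta_k(0),\\
d\check Y_k&=-\big[A_k^\top\check Y_k-L^\top\check X_k+Q\alpha_k\big]dt+\check Z_k\,dW^{(k)},&\check Y_k(T)&=-\Phi^\top\check X_k(T),\\
d\vartheta_k&=-\big[A_k^\top\vartheta_k-\Theta\big]dt,&\vartheta_k(T)&=0,
\end{aligned}
\]
where
\begin{equation}\label{Theta}
\Theta=(QS+S^\top Q-S^\top QS)\widehat X-\sum_l\pi_l\big(F^\top\vartheta_l+F^\top\E\check Y_l-M^\top\E\check X_l\big).
\end{equation}
In \cite{WWX} the process $\check X_l$ is treated as deterministic, so the last expectation is not written. It changes nothing in that case, and it keeps $\Theta$ deterministic when a random initial state makes $\beta_l(0)$ random.

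For any deterministic $\Theta$, uniqueness for linear equations gives $\check X_k=-\widetilde\alpha_k$ and $\check Y_k+\vartheta_k=\widetilde\beta_k$. Put $\lambda=QS\widehat X-\Theta$. Then $(\widetilde\beta_k,\widetilde\gamma_k)=(p^k,\overline p^k)$, the formula for the control reads $h^k=0$, and \eqref{Theta} reads
\[
\lambda=-S^\top Q(\widehat X-S\widehat X)+\sum_l\pi_l\E\big[F^\top p^l+M^\top q^l\big]=\sum_l\pi_l\E g^l .
\]
These steps are reversible, so the two systems are equivalent.
\end{remark}

\section{Stochastic optimal control problem for $\mathcal A_i$, $1\le i\le N$}

From now on, $(\widehat X,\lambda)$ and $(x^k,g^k)$ come from the solution of \eqref{CC}. They do not depend on $N$.

\subsection{Decentralized strategy}

Each agent takes $\widehat X$ as its input and pays the price $\lambda$ for its forward state.

\medskip
\noindent\textbf{Problem 2.} Minimize $j(v,\widehat X)+\ip{\lambda}{x}$ over the square-integrable controls $v$ that are progressive in the agent's own filtration.

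\medskip
The associated Hamiltonian system consists of \eqref{state} and \eqref{adj} with $z=\widehat X$, together with $h=0$.

\begin{proposition}\label{aux}
Under \emph{(A1)--(A4)}, the Hamiltonian system of any agent has exactly one solution. Its control is the minimizer in Problem 2.
\end{proposition}

\begin{proof}
By \eqref{id} with $\delta z=0$, the functional has gradient $h$ and second-order part $j^0(\cdot,0)$. Now use \eqref{j0} and (R).
\end{proof}

Let $x_i,y_i,q_i,p_i,\overline p_i,g_i$ denote this solution for $\mathcal A_i$. The \emph{decentralized strategy} is its control,
\begin{equation}\label{strategy}
\widetilde u_i=-R_{\theta_i}^{-1}\big(B^\top p_i+D^\top\overline p_i+K^\top q_i\big)\in\mathcal U_i^d,\qquad 1\le i\le N.
\end{equation}
By Remark \ref{same} we have $Q(x_i-S\widehat X)+\lambda=Qx_i-\Theta$. So the Hamiltonian system of $\mathcal A_i$ is the one in \cite[Section 4.2]{WWX}, and $\widetilde u$ is the strategy studied there.

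\subsection{Moments of the auxiliary states}

The next lemma would be immediate if $(W_i,\xi_i,\eta_i)$ had the same joint law as its representative. Since (A2) prescribes only the marginal laws, we use linearity.

\begin{lemma}\label{moments}
Under \emph{(A1)--(A4)}, the pairs $(x_i,g_i)$, $1\le i\le N$, are independent, and
\[
\E x_i=\E x^{\theta_i},\qquad \E g_i=\E g^{\theta_i},\qquad \|x_i\|+\|g_i\|\le C .
\]
\end{lemma}

\begin{proof}
Independence holds because $(x_i,g_i)$ is $\FF^i$-adapted.

Consider the Hamiltonian system of type $k$ on Wiener space, with a constant vector $c\in\RR^{n+m}$ in place of $(\xi,\eta)$. It is linear, and it is uniquely solvable by Proposition \ref{aux}. Its solution therefore has the form $\Lambda_k^0(w)+\Lambda^1_k(w)c$, with square-integrable progressive functionals $\Lambda^0_k,\Lambda^1_k$ that depend only on $k$.

For a general agent $(w,\xi,\eta)$ of type $k$, put $\zeta=(\xi,\E[\eta\,|\,\xi])$. By \eqref{y0}, replacing $\eta$ by $\E[\eta\,|\,\xi]$ does not change $y(0)$. Hence it changes no component of the solution other than $y$ and $\mu$. The vector $\zeta$ is bounded and known at time $0$, so it may be moved inside stochastic integrals. Thus $\Lambda_k^0(w)+\Lambda_k^1(w)\zeta$ solves the system with data $\zeta$, and by uniqueness it is the solution.

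As $\zeta$ is independent of $w$, the mean of $(x,g)$ depends only on $k$ and $\E\zeta=(\E\xi,\E\eta)$. Its norm is bounded in terms of $k$ and $\E|\zeta|^2\le\E|\xi|^2+\E|\eta|^2$. By (A2), the quantities $\E\xi$, $\E\eta$, $\E|\xi|^2$ and $\E|\eta|^2$ are the same for $\mathcal A_i$ and for its representative.
\end{proof}

\section{Asymptotic $\varepsilon$-optimality}

\subsection{Representation of social cost}

Define
\[
a=x^{(N)}-\widehat X,\qquad b=g^{(N)}-\lambda,\qquad
c_N=\frac1N\sum_{i=1}^Nj_i(\widetilde u_i,\widehat X)+\ip{\lambda}{a}.
\]
These quantities involve only the auxiliary states of Section 3. For a strategy $u\in\mathcal U^c$, with real states given by \eqref{real}, put
\[
e=e(u)=X^{(N)}-\widehat X,\qquad \Delta(u)=\Big(\frac1N\sum_{i=1}^N\|u_i-\widetilde u_i\|^2\Big)^{1/2}.
\]

\begin{proposition}
Under \emph{(A1)--(A4)}, every $u\in\mathcal U^c$ satisfies
\begin{equation}\label{rep}
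\frac1N\Jsoc(u)=c_N+\ip{b}{e}+\frac1N\sum_{i=1}^Nj_i^0(u_i-\widetilde u_i,e).
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{id} to $\mathcal A_i$ with $(v,z)=(\widetilde u_i,\widehat X)$ and $(v',z')=(u_i,X^{(N)})$. By \eqref{Jj} and $h_i=0$,
\[
\mathcal J_i(u)=j_i(\widetilde u_i,\widehat X)+\ip{g_i}{e}-\ip{\lambda}{X_i-x_i}+j_i^0(u_i-\widetilde u_i,e).
\]
Average over $i$ and use $X^{(N)}-x^{(N)}=e-a$.
\end{proof}

\subsection{Estimates of the averages}

\begin{lemma}\label{est}
Assume \emph{(A1)--(A4)} and put $\rho=(N^{-1}+\epsilon_N^2)^{1/2}$. Then
\[
\|a\|+\|b\|\le C\rho,\qquad \|e(u)\|\le C\big(\Delta(u)+\rho\big)\quad\text{for all }u\in\mathcal U^c.
\]
\end{lemma}

\begin{proof}
By \eqref{CC} and Lemma \ref{moments},
\[
a=\frac1N\sum_{i=1}^N(x_i-\E x_i)+\sum_{k=1}^\kappa\big(\pi_k^{(N)}-\pi_k\big)\E x^k .
\]
The processes $x_i-\E x_i$ are independent, centered and bounded in norm, so the first term has squared norm at most $C/N$. The second term has norm at most $C\epsilon_N$. The same argument with $g$ in place of $x$ bounds $b$.

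Next, $e-a$ is the average of the differences $X_i-x_i$. By \eqref{dx},
\[
\E|e(t)-a(t)|^2\le\frac1N\sum_{i=1}^N\E|X_i(t)-x_i(t)|^2
\le C\big(\Delta(u)^2+\|a\|^2\big)+C\int_0^t\E|e(s)-a(s)|^2ds .
\]
Gronwall's inequality gives $\|e-a\|\le C(\Delta(u)+\|a\|)$, and the bound on $e$ follows.
\end{proof}

\subsection{Asymptotic optimality}

\begin{theorem}\label{main}
Under \emph{(A1)--(A4)}, the decentralized strategy \eqref{strategy} is well defined. There is a constant $C$ such that, for all $N\ge1$ and all $u\in\mathcal U^c$,
\begin{equation}\label{bound}
\frac1N\Big(\Jsoc(\widetilde u)-\Jsoc(u)\Big)+\frac r{4N}\sum_{i=1}^N\|u_i-\widetilde u_i\|^2\le C\Big(\frac1N+\epsilon_N^2\Big).
\end{equation}
In particular, $\widetilde u$ is a $C(N^{-1}+\epsilon_N^2)$-social decentralized optimal strategy.
\end{theorem}

\begin{proof}
Propositions \ref{exist} and \ref{aux} show that $\widetilde u$ is well defined. We insert \eqref{j0} and Lemma \ref{est} into \eqref{rep} twice. For $\widetilde u$ we have $\Delta(\widetilde u)=0$, so
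\[
\frac1N\Jsoc(\widetilde u)\le c_N+\|b\|\,\|e(\widetilde u)\|+C\|e(\widetilde u)\|^2\le c_N+C\rho^2 .
\]
For arbitrary $u\in\mathcal U^c$, Young's inequality gives
\[
\frac1N\Jsoc(u)\ge c_N-C\rho\big(\Delta(u)+\rho\big)+\frac r2\Delta(u)^2\ge c_N+\frac r4\Delta(u)^2-C\rho^2 .
\]
Subtracting the second estimate from the first proves \eqref{bound}.
\end{proof}

Since $N^{-1}+\epsilon_N^2\le N^{-1/2}+\epsilon_N$, Theorem \ref{main} contains \cite[Theorem 4.1]{WWX}. For large $N$, the right side of \eqref{bound} is even smaller than $N^{-1/2}+\epsilon_N$ itself. The two remarks below are not needed for the proof.

\begin{remark}\label{sharp}
The rate in Theorem \ref{main} is attained. Take $n=m=d=1$, $T=1$, $\kappa=2$ and $K=M=R_k=\Gamma=1$. Let all other coefficients and all $\eta_i$ be zero, and let $\xi_i=\theta_i\pm1$ with equal probabilities. Put $s=\frac1N\sum_i\xi_i$. Then
\[
X_i=x_i=\xi_i,\qquad \widehat X=1+\pi_2,\qquad Y_i(0)=s+\E\Big[\int_0^1u_i\,dt\,\Big|\,\mathcal F_0\Big].
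\]
By Jensen's inequality it suffices to minimize over controls that are constant in time and $\mathcal F_0$-measurable. For such controls, $\mathcal J_i=\E[(u_i+s/2)^2+s^2/4]$, so the optimal one is $-s/2$. The same computation in Problem 2, where $\ip{\lambda}{x_i}$ does not depend on the control, gives $\widetilde u_i=-\widehat X/2$. The loss per agent is therefore exactly
\[
\frac14\E|s-\widehat X|^2=\frac14\Big(\frac1N+\epsilon_N^2\Big).
\]
\end{remark}

\begin{remark}\label{sigma}
Suppose that the $\sigma_i$ vary within a type, with $\sup_i\|\sigma_i\|<\infty$. Keep fixed functions $\sigma^{(k)}$ in \eqref{CC}, and let $\mathcal A_i$ use its own $\sigma_i$ in \eqref{state}. Then \eqref{bound} holds with the additional term $Cs_N^2$ on the right, where
\[
s_N=\max_k\Big\|\frac1N\sum_{i\in\mathcal I_k}\tau_i\Big\|,\qquad \tau_i=\sigma_i-\sigma^{(\theta_i)} .
\]
Indeed, the solution in Lemma \ref{moments} acquires one more summand. It is the solution of the Hamiltonian system with zero $\xi,\eta,\widehat X,\lambda$ and with $\tau_i$ in place of $\sigma^{(k)}$, so it is linear in $\tau_i$. Its control $v$ satisfies $\frac r2\|v\|^2\le C\|\tau_i\|^2$, by comparison with the zero control in Problem 2. Hence its contribution to $(x_i,g_i)$ has norm at most $C\|\tau_i\|$, and the mean of that contribution is a bounded linear function of $\tau_i$ depending only on the type. In Lemma \ref{est} the variance bound therefore persists, while $\E a$ and $\E b$ change by at most $Cs_N$ in norm. The rest of the proof applies with $\rho+s_N$ in place of $\rho$.
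\end{remark}

\section{Conclusion}

Under (A1)--(A4), the one-agent identity \eqref{id} gives the solvability of the consistency condition system, the decentralized strategy, and its asymptotic social optimality. The loss per agent is $O(N^{-1}+\epsilon_N^2)$, the square of the rate in \cite{WWX}, and Remark \ref{sharp} shows that this is the right order for the class. The argument uses the sign conditions in (A4) and the independence of the agents' noises. Indefinite weights, common noise and partial observation are not covered here.

\end{document}
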